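# A Zero–One Law for Fairness Through Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness through Unawareness (FtU) is the practice of fitting a model without the protected attribute. Experiments suggest that it often lowers disparate impact at little cost in accuracy. We determine when the reduction is guaranteed, for every method that minimises regularised logistic loss with a free intercept and group coefficient, convex or not. Only two behaviours occur. If the regulariser is submodular, refitting without the attribute never widens the advantage of the favoured group, on any data and at any threshold. Otherwise, at every threshold there are data on which refitting turns near parity into near-total exclusion, with almost no change in utility. The safe model classes are exactly those defined by Lipschitz constraints, as in individual fairness. We also show how to recover approximate guarantees outside these classes. In particular, one learner that sees no demographic data obtains such a guarantee for all protected attributes at once, at a nearly optimal statistical rate and with arbitrary proxies.

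## 1 Introduction

Predictive models help to allocate loans, jobs and public services. The simplest precaution against discrimination by such models is to remove the protected attribute and fit the model again. It is well known that this need not produce parity, since other features can act as proxies [10].

A more modest hope is that removing the attribute at least helps. Höltgen and Oliver [12] support this hope from the perspective of model multiplicity. In their experiments, refitting without the attribute reduces disparate impact by 15–80% while losing less than 1% of accuracy. Their guarantee for logistic regression concerns a different operation, which sets the group coefficient to zero and leaves everything else fixed. Refitting also moves the other coefficients, and this is precisely the step in which proxies take over.

We ask which learning methods make refitting reliable. The answer turns on a single algebraic property: whether the method is compatible with taking pointwise minima and maxima of models.

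Our **contributions** are the following.

- We prove a zero–one law (Theorem 1). For every regulariser, either FtU never increases disparate impact, or it can increase it from almost 0 to almost 1 at any prescribed threshold. The first case holds exactly for submodular regularisers.
- We identify the safe model classes (Corollary 1). Among classes symmetric under a change of sign, FtU is guaranteed to work exactly under the Lipschitz constraints of *Fairness through Awareness* [10], imposed on log-odds.
- We show that logistic regression can fail completely even when it is correctly specified and the group coefficient is arbitrarily small (Example 1). On average over thresholds, however, it never fails (Proposition 2).
- We give two approximate guarantees without distributional assumptions: one for networks and trees of most sizes (Theorem 2), and one for a new unaware learner (Theorem 3). We complement the latter with statistical and computational lower bounds.

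The **structure** of the paper follows this list. Section 2 reviews related work, Section 3 presents the zero–one law, and Section 4 gives the approximate guarantees. Sections 5 and 6 discuss implications and conclude. All proofs are in Appendix A.

## 2 Related work

### 2.1 Unawareness and less discriminatory alternatives

Model multiplicity suggests that an accurate model often has a less discriminatory alternative [4, 5], and Höltgen and Oliver [12] propose FtU as a way to find one. The closest other result is due to Makhlouf et al. [15]. They study randomising the attribute for the classifier that takes a majority vote at each feature vector, and show that the resulting decisions lie between the aware ones. This corresponds to the unrestricted model class, the simplest safe case of Theorem 1.

On the negative side, Ben-Porat et al. [3] show that unawareness can harm both groups when a feature has opposite meanings in them. Lechner et al. [14] show that the effect of deleting a feature depends on the remaining ones. We know of no earlier classification of the learning methods for which FtU is reliable.

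### 2.2 Submodularity, model agreement and forecasting

The positive half of Theorem 1 is an exchange argument in the tradition of Topkis [19]. For *convex* functionals, the equivalence of submodularity and order preservation is the nonlinear Beurling–Deny criterion [2, 9]. The description of shift-invariant lattices by difference constraints is familiar from discrete convex analysis [16]. Our negative half requires no convexity, and converts any failure of submodularity into a nearly maximal disparity at a prescribed threshold.

Theorem 2 uses the learning-curve argument of Błasiok et al. [6] and Eaton et al. [11]. The latter bound the disagreement between models trained on the same features. Aware and unaware models should disagree, so we control the direction of their disagreement instead.

The learner in Theorem 3 is an instance of defensive forecasting with second-guessing experts [8]. Using one model to improve another recalls the reconciliation of forecasts [17]. For regression with bounded misspecification, Amortila et al. [1] keep predictions within a constant multiple of the misspecification level. Our application needs them to approach the interval between the two aware predictions without any such widening.

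## 3 Refitting is either always safe or can fail completely

Let $P$ be a distribution, possibly empirical, of features $X\in\mathcal X$, a binary attribute $G$ and a binary label $Y$. The groups are $\mathcal A=\{G=1\}$ and $\mathcal B=\{G=0\}$, and $\alpha=P(\mathcal A)\in(0,1)$.

An *aware* score $f$ is a pair of functions $f_{\mathcal B}\le f_{\mathcal A}$ from $\mathcal X$ to $[0,1]$, each applied to its own group. Thus $\mathcal A$ is the group that $f$ favours. An *unaware* score $u$ depends on $X$ alone. At a threshold $t\in(0,1)$, the disparate impact and utility of a score are

$$\mathsf{DI}_t(f)=P(f\ge t\mid\mathcal A)-P(f\ge t\mid\mathcal B),\qquad U_t(f)=\mathbb E\big[(Y-t)\,\mathbb 1[f\ge t]\big].$$

Accuracy at $t=1/2$ equals $P(Y=0)+2U_{1/2}$. Disparate impact is signed, and we say that FtU *backfires* at $t$ if $\mathsf{DI}_t(u)>\mathsf{DI}_t(f)$.

Write $\sigma$ for the sigmoid, $S(z)=\log(1+e^z)$ and $\ell(z,y)=S(z)-yz$. For a function $h:\mathcal X\to\mathbb R$ and a group coefficient $c$, put

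$$L(h,c)=\mathbb E\,\ell\big(h(X)+cG,\,Y\big).$$

In this section $\mathcal X$ is finite. A *regulariser* is any lower semicontinuous $R:\mathbb R^{\mathcal X}\to[0,\infty]$, not identically infinite, that is unchanged by adding a constant to $h$. The last condition says that the intercept is free. A closed model class with an intercept is the special case in which $R$ is $0$ on the class and $\infty$ elsewhere.

Given $\lambda>0$, the aware and unaware fits are

$$(h,c)\in\arg\min\ L(h,c)+\lambda R(h),\qquad k\in\arg\min\ L(k,0)+\lambda R(k).$$

They give the scores $f=\sigma(h+cG)$ and $u=\sigma(k)$. We name the groups so that $c\ge0$, and call $R$ *safe* if FtU never backfires, for any $P$, $\lambda$, $t$ and choice of fits.

### 3.1 General case

We say that $f$ *brackets* $u$ if $f_{\mathcal B}\le u\le f_{\mathcal A}$ almost surely. Then no member of $\mathcal B$ loses a positive decision and no member of $\mathcal A$ gains one. This has quantitative consequences.

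**Proposition 1 (Consequences of Bracketing).** *Suppose $f=\sigma(h+cG)$ brackets $u$. Let $\nu$ be the pointwise minimum of the two groups' feature distributions. Then for every $t$,*

$$\mathsf{DI}_t(f)-\mathsf{DI}_t(u)\ \ge\ \nu\{x:f_{\mathcal B}(x)<t\le f_{\mathcal A}(x)\}\ \ge\ 0 .$$

*If also $f=\mathbb E[Y\mid X,G]$, then*

$$U_t(f)-U_t(u)\le\max(\alpha,1-\alpha)\tanh(c/4)\,\big(\mathsf{DI}_t(f)-\mathsf{DI}_t(u)\big).$$

Under bracketing, proxies can shrink the benefit of FtU but cannot reverse it. Our main result determines when bracketing is guaranteed and what happens otherwise. Write $\wedge$ and $\vee$ for pointwise minimum and maximum. The regulariser $R$ is *submodular* if

$$R(h\wedge k)+R(h\vee k)\le R(h)+R(k)\quad\text{for all }h,k.$$

**Theorem 1 (Zero–One Law).** *Let $R$ be any regulariser.*

*(a) If $R$ is submodular, then for every $P$ and $\lambda$, every aware fit brackets every unaware fit. In particular, $R$ is safe. If the fits are unique, bracketing holds on all of $\mathcal X$, and hence in every deployment population.*

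*(b) If $R$ is not submodular, then for all $t,\alpha,\varepsilon\in(0,1)$ there are $\lambda>0$ and $P$ with $P(\mathcal A)=\alpha$ such that both fits are unique, $c>0$, and*

$$0\le\mathsf{DI}_t(f)\le\varepsilon,\qquad \mathsf{DI}_t(u)\ge1-\varepsilon,\qquad |U_t(f)-U_t(u)|\le\varepsilon .$$

*For rational $\alpha$, the distribution $P$ can be that of a finite dataset.*

The size of the violation of submodularity plays no role in (b). The two models there also have almost the same utility, so comparing their performance would not reveal the failure.

Part (a) follows from an inequality that we use again in Section 4.

**Lemma 1 (Exchange Inequality).** *Let $h,k$ be any integrable functions and $c\ge0$. Put $f=\sigma(h+cG)$ and $u=\sigma(k)$, and let $m$ be either $\mathbb E(f_{\mathcal B}-u)_+$ or $\mathbb E(u-f_{\mathcal A})_+$. There are $h',k'$ with*

$$L(h',c)+L(k',0)\le L(h,c)+L(k,0)-m^2$$

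*which, up to order and additive constants, are the minimum and maximum of $h$ and a constant shift of $k$.*

For (b), we first construct two datasets such that raising all label rates pushes one prediction down through the threshold. We pass from one to the other in small steps and locate a step at which that decision flips. This step is then realised by adding a second group. The aware model absorbs the group in its coefficient, whereas the unaware model cannot.

**Corollary 1 (The Safe Model Classes).**

*(i) A closed model class $\mathcal H$ with an intercept is safe if and only if*

$$\mathcal H=\{h:\ h(x)-h(x')\le d(x,x')\ \text{ for all }x,x'\}$$

*for some $d:\mathcal X^2\to\mathbb R\cup\{\infty\}$. If $\mathcal H=-\mathcal H$, then $d$ can be taken to be a pseudometric, possibly with infinite values.*

*(ii) Suppose $\{R<\infty\}$ is closed, is closed under multiplication by real scalars, and separates the points of $\mathcal X$. If it is not all of $\mathbb R^{\mathcal X}$, then $R$ is unsafe.*

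*(iii) A quadratic regulariser $h^\top Qh$, with $Q$ symmetric, is safe if and only if $Q$ is a graph Laplacian with nonnegative edge weights.*

Fixed stratifications, monotone models and Lipschitz models are therefore safe. So is the fused lasso, whose penalty is submodular. Logistic regression is unsafe once the number of distinct feature vectors exceeds the number of parameters, with or without a ridge or lasso penalty on the feature coefficients. Additive models and bounded-size tree ensembles are unsafe whenever they distinguish all feature vectors but cannot fit arbitrary values on them.

### 3.2 Special case: Logistic regression

For logistic regression, failure requires neither misspecification nor a large coefficient.

**Example 1.** Fix any $c>0$ and a sufficiently small $\delta>0$. Take four equally likely types with one numerical feature.

| Group | Feature $x$ | Log-odds of $Y=1$ | Aware decision | Refitted decision |
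|---|---|---|---|---|
| $\mathcal A$ | $-c/2-\delta$ | $-\delta$ | 0 | 1 |
| $\mathcal A$ | $-c/4$ | $c/4$ | 1 | 1 |
| $\mathcal B$ | $c/4$ | $-c/4$ | 0 | 0 |
| $\mathcal B$ | $c/2+\delta$ | $\delta$ | 1 | 0 |

The log-odds equal $x-c/2+cG$, so aware logistic regression is exact, and $\mathsf{DI}_{1/2}(f)=0$. By symmetry, the refit has intercept zero. Its slope has the sign of

$$\mathbb E\big[X(Y-\tfrac12)\big]=\tfrac14\Big[\big(\tfrac c2+\delta\big)\tanh\tfrac\delta2-\tfrac c4\tanh\tfrac c8\Big],$$

which is negative for small $\delta$. Hence $\mathsf{DI}_{1/2}(u)=1$. The same decisions are made on an interval of thresholds around $1/2$.

The next result helps to explain why experiments are nevertheless favourable.

**Proposition 2 (Average over Thresholds).** *Let $R$ be convex, and let $\Gamma\ge0$ be the increase in the minimised objective caused by removing the attribute. For every $P$ on which the fits exist,*

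$$\Gamma\le c\,\alpha(1-\alpha)\int_0^1\big(\mathsf{DI}_t(f)-\mathsf{DI}_t(u)\big)\,dt .$$

For $c>0$, any backfiring of logistic regression is thus offset at other thresholds.

## 4 Approximate guarantees for unaware models

From now on $\mathcal X$ is arbitrary, and we make the usual measurability assumptions. We measure the total amount of backfiring, without allowing gains at other thresholds to cancel it:

$$\mathsf{BF}(u,f)=\int_0^1\big(\mathsf{DI}_t(u)-\mathsf{DI}_t(f)\big)_+\,dt .$$

The integrand is at most $P(u\ge t>f_{\mathcal A}\mid\mathcal A)+P(u<t\le f_{\mathcal B}\mid\mathcal B)$. Therefore

$$\mathsf{BF}(u,f)\le\mathbb E[(u-f_{\mathcal A})_+\mid\mathcal A]+\mathbb E[(f_{\mathcal B}-u)_+\mid\mathcal B].\tag{1}$$

### 4.1 A bound for networks and trees

Let $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ be classes of integrable functions that contain $0$ and are closed under adding constants. Assume that the minimum and maximum of two members of $\mathcal H_j$ belong to $\mathcal H_{j+1}$. Trees of depth at most $2^j$ have this property. So do ReLU networks with skip connections and at most $2^j-1$ hidden units, since $h\vee k=h+(k-h)_+$.

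Let $L^{\rm aw}_j$ and $L^{\rm un}_j$ be the infima of the aware and unaware losses over $\mathcal H_j$.

**Theorem 2 (FtU Is Nearly Safe at Most Sizes).** *For every $P$, all $h,k\in\mathcal H_j$ and $c\ge0$, the associated scores satisfy*

$$\mathsf{BF}(u,f)^2\le\frac{\big(L(h,c)-L^{\rm aw}_{j+1}\big)+\big(L(k,0)-L^{\rm un}_{j+1}\big)}{\alpha^2(1-\alpha)^2}.$$

*In particular, if $f_j,u_j$ are optimal at size $j$, with the groups named according to $f_j$, then*

$$\sum_{j\ge1}\mathsf{BF}(u_j,f_j)^2\le\frac{2\log2}{\alpha^2(1-\alpha)^2}.$$

Substantial backfiring therefore implies that doubling the model size would improve the fit.

### 4.2 One unaware learner for all attributes

We now leave loss minimisation within a class. Let $\mathcal F$ be a class of functions $\mathcal X\to[0,1]$ of pseudo-dimension $D\ge1$. Logistic regression with $q$ features has $D\le q+1$. An *aware model from $\mathcal F$* is any pair $f_{\mathcal B}\le f_{\mathcal A}$ in $\mathcal F$, so interactions with the attribute are allowed. Write $\mathsf{Br}(f)=\mathbb E(Y-f)^2$.

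No unaware score can in general be bracketed by the fitted aware model of every attribute. When $G$ is an independent coin, aware logistic regression coincides with the refit. The score would thus have to be the refit, which fails in Example 1. Model multiplicity offers a way around this: we allow the aware model a correction that does not use $G$ and costs essentially no accuracy.

**Theorem 3 (A Universal Unaware Learner).** *There are an absolute constant $C$ and a learner that maps $2n$ independent pairs $(X_i,Y_i)$, $n\ge2$, to an unaware score $u$ with the following property. Put*

$$\eta=C\,\frac{D\log n+\log(2/\delta)}n .$$

*For every distribution of $(X,Y)$, with probability at least $1-\delta$, the following holds simultaneously for all binary attributes $G$ and all aware models $f$ from $\mathcal F$. There is $\Delta:\mathcal X\to\mathbb R$ such that $f+\Delta$ is a score that brackets $u$, and*

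$$\mathsf{Br}(f+\Delta)+\tfrac13\,\mathbb E\Delta^2\le\mathsf{Br}(f)+\eta .\tag{2}$$

*Consequently, with $b^2=\mathbb E\big[\mathbb E[Y-f\mid X]^2\big]$,*

$$\mathsf{Br}(u)\le\inf_{g\in\mathcal F}\mathsf{Br}(g)+\eta\qquad\text{and}\qquad\mathsf{BF}(u,f)\le\sqrt{\frac{3(b^2+\eta)}{\alpha(1-\alpha)}} .$$

If the aware model is correct, then $b=0$ and backfiring vanishes at rate $\sqrt{D\log n/n}$. By Example 1, it need not vanish for refitted logistic regression even with unlimited data. The theorem assumes nothing about $P(G\mid X)$, so the unaware regression function $\mathbb E[Y\mid X]$ may be far too complex to learn.

The learner enumerates a cover of $\mathcal F$ and takes time exponential in $D$. There are limits to improving either its rate or its running time.

**Proposition 3 (Lower Bounds).**

*(i) Let $D$ be even and $n\ge D$. For every learner that sees $n$ pairs $(X_i,Y_i)$, there is a distribution on $D$ one-hot feature vectors, with $\alpha=1/2$ and a correct aware logistic model $f$, such that $\mathbb E\,\mathsf{BF}(u,f)\ge\frac18\sqrt{D/n}$.*

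*(ii) If the guarantee (2) can be achieved for logistic regression with polynomial training and evaluation time, then DNF formulas are PAC learnable in polynomial time.*

## 5 Discussion

Suppose an agency fits a model and finds that it penalises women. Can it promise that removing gender and refitting will not widen the gap? With a fixed stratification or a monotone model it can, without examining any proxies. With logistic regression it can make this promise only on average over thresholds, and the threshold in use must be checked.

Theorem 1(b) is a worst-case statement. In its construction, the features nearly reveal the group and much of one group lies close to the threshold. It rules out a general guarantee but says nothing about how often backfiring occurs. It also assumes an unpenalised group coefficient. The proof of part (a) works for any fixed $c\ge0$, however it was chosen.

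## 6 Conclusion

We have classified the regularised logistic learners for which FtU is reliable. Submodular regularisers guarantee that every changed decision moves against the aware model's group preference. All others permit an almost complete failure at every threshold. Approximate guarantees can be recovered by enlarging the model or changing the learner. It remains open which natural assumptions on the features allow the guarantee of Theorem 3 in polynomial time.

## Ethical considerations

Our guarantees concern signed disparate impact relative to an aware model. They do not imply parity, and a reduction may overshoot zero. If the aware model favours a socially disadvantaged group, bracketing means that FtU works against that group. The word "safe" should not be read as a legal or moral certification.

## A Proofs

### A.1 Results in Section 3

**Proof of Proposition 1 (Consequences of Bracketing).** Let $W$ be the event that the decisions of $f$ and $u$ differ. On $W$, members of $\mathcal A$ lose a positive decision and members of $\mathcal B$ gain one. Hence

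$$\mathsf{DI}_t(f)-\mathsf{DI}_t(u)=P(W\mid\mathcal A)+P(W\mid\mathcal B)\ge\frac{P(W)}{\max(\alpha,1-\alpha)}.$$

At each $x$ with $f_{\mathcal B}(x)<t\le f_{\mathcal A}(x)$, the decision of exactly one group changes, which contributes at least $\nu(x)$. No other decisions change.

If $f=\mathbb E[Y\mid X,G]$, the utility loss is $\mathbb E[|f-t|\,\mathbb 1_W]$. On $W$ we have $|f-t|\le f_{\mathcal A}-f_{\mathcal B}\le\max_z(\sigma(z+c)-\sigma(z))=\tanh(c/4)$. ∎

**Proof of Lemma 1 (Exchange Inequality).** First let $m=\mathbb E(\sigma(h)-\sigma(k))_+$. Put $r=2m$, $\phi=(h-k-r)_+$, and

$$h'=h-\phi=h\wedge(k+r),\qquad k'=k+\phi=\big(h\vee(k+r)\big)-r .$$

The terms involving $Y$ cancel in the sum of the losses. The sum therefore decreases by the expectation of

$$J=S(h+cG)-S(h+cG-\phi)-S(k+\phi)+S(k).$$

Where $\phi>0$, we have $h+cG\ge h=k+r+\phi$. Since $S$ is convex and $\sigma=S'$ is $\frac14$-Lipschitz,

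$$\begin{aligned}J&\ge S(k+r+\phi)-S(k+r)-S(k+\phi)+S(k)\\&=\int_0^r\big[\sigma(k+\phi+w)-\sigma(k+w)\big]\,dw\ \ge\ r\big[(\sigma(h)-\sigma(k))_+-r/4\big].\end{aligned}$$

Where $\phi=0$, we have $J=0$ and $h-k\le r$, so the final bound holds there too. Thus $\mathbb EJ\ge r(m-r/4)=m^2$.

For the other choice of $m$, replace $(Y,G,h,k)$ by $(1-Y,\,1-G,\,-h-c,\,-k)$. This preserves both losses, since $\ell(-z,1-y)=\ell(z,y)$. Translating back gives $h'=h\vee(k-c-r)$ and $k'=\big(h\wedge(k-c-r)\big)+c+r$. ∎

**Proof of Theorem 1(a).** For the functions in Lemma 1, submodularity and shift invariance give $R(h')+R(k')\le R(h)+R(k)$. The sum of the two objectives thus falls by at least $m^2$. Optimality forces $m=0$ for both choices of $m$, which is bracketing.

Now $h\wedge k=h$ and $h\vee k=k$ almost surely. Optimality gives $R(h\wedge k)\ge R(h)$ and $R(h\vee k)\ge R(k)$, and submodularity makes both equalities. If the fits are unique, it follows that $h\le k$ everywhere. The same argument with $k-c$ gives $k\le h+c$ everywhere. ∎

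Part (b) needs a second lemma. We write functions on $\mathcal X$ as vectors, with unit vectors $e_x$ and Euclidean norm $\|\cdot\|$.

**Lemma 2 (A Touching Pair).** *If $R$ is not submodular, there are $a\le b$ with $R(a),R(b)<\infty$, vectors $\xi,\zeta$ and $\kappa>0$ with the following properties. The set $E=\{x:a_x=b_x\}$ is nonempty, $\zeta>\xi$ on $E$, and for all $w$,*

$$R(a+w)\ge R(a)+\xi\cdot w-\kappa\|w\|^2,\qquad R(b+w)\ge R(b)+\zeta\cdot w-\kappa\|w\|^2.\tag{3}$$

*Proof.* Let $R_\kappa(z)=\min_g\{R(g)+\kappa\|g-z\|^2\}$. Since $R$ is nonnegative and lower semicontinuous, the minimum is attained and $R_\kappa\uparrow R$ as $\kappa\to\infty$. Pointwise limits preserve submodularity, so some $R_\kappa$ is not submodular. Neither is

$$V(z)=R_\kappa(z)-\kappa\|z\|^2=\min_g\{R(g)+\kappa\|g\|^2-2\kappa\,z\cdot g\}.$$

A real-valued function on $\mathbb R^{\mathcal X}$ is submodular if its increments in each coordinate are nonincreasing in the other coordinates, as one sees by telescoping. Hence there are $z\le z'$, a coordinate $x$ and $\theta>0$ with

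$$V(z'+\theta e_x)-V(z')>V(z+\theta e_x)-V(z).$$

The function $V$ is finite and concave, so each increment is the integral of the partial derivative $\partial_xV$. After moving $z$ and $z'$ equally along $e_x$, we may assume that $\partial_xV(z')>\partial_xV(z)$, with both derivatives existing. Let $g,g'$ be minimisers at $z,z'$. Since $-2\kappa g$ and $-2\kappa g'$ are supergradients of $V$, we get $g'_x<g_x$.

Put $M=\max_y(g_y-g'_y)>0$ and

$$a=g,\qquad b=g'+M,\qquad\xi=2\kappa(z-g),\qquad\zeta=2\kappa(z'-g').$$

Then $a\le b$ and $E\ne\emptyset$. On $E$ we have $\zeta-\xi=2\kappa(z'-z+M)>0$. Expanding the squares in the optimality of $g$ and $g'$, and using shift invariance, gives (3). ∎

**Proof of Theorem 1(b).** Let $s=\sigma^{-1}(t)$. Take the objects from Lemma 2 and fix $x\in E$. Adding a constant to $a$ or $b$ preserves (3), so we may assume $a_x=b_x=s$.

Choose a strictly positive probability vector $\mu$ with $\mu_x=1-\varepsilon/3$. For label rates $v\in(0,1)^{\mathcal X}$ and a weight $\lambda_0>0$, define

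$$\Phi_v(g)=\sum_y\mu_y\,\ell(g_y,v_y)+\lambda_0R(g).$$

We use two facts about this objective. First, $\ell(z,v)\ge\min(v,1-v)|z|$. Minimisers therefore exist and stay bounded as $v$ ranges over a compact set, and limits of minimisers are minimisers. Second, the free intercept gives, for every minimiser $g$,

$$\sum_y\mu_y\big(\sigma(g_y)-v_y\big)=0.\tag{4}$$

*Step 1: Raising all label rates lowers the prediction at $x$.*

Let $a'=a+\delta$ with $|\delta|\le1$, and set $v=\sigma(a')+\lambda_0\xi/\mu$ coordinatewise. Then

$$\Phi_v(a'+w)-\Phi_v(a')=\sum_y\mu_y\big[S(a'_y+w_y)-S(a'_y)-\sigma(a'_y)w_y\big]+\lambda_0\big[R(a+w)-R(a)-\xi\cdot w\big].$$

The sum is at least $\gamma\min(\|w\|^2,\|w\|)$ for some $\gamma>0$ independent of $\delta$ and $\lambda_0$. For $\|w\|\le1$ this holds because $S''$ is bounded below on compact sets, and for larger $w$ it follows by convexity.

The last bracket is at least $-\kappa\|w\|^2$ by (3). It is also at least $-R(a)-\|\xi\|\|w\|$, because $R\ge0$. Hence it is at least $-K\min(\|w\|^2,\|w\|)$ with $K=\max(\kappa,R(a)+\|\xi\|)$.

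For small $\lambda_0$, uniformly in $\delta$, we conclude that $v\in(0,1)^{\mathcal X}$ and that $a'$ is the unique minimiser of $\Phi_v$. The same holds for $(b,\zeta)$. Consider

$$v^0=\sigma(a+\delta)+\lambda_0\xi/\mu,\qquad v^1=\sigma(b-\delta)+\lambda_0\zeta/\mu .$$

At $\delta=0$ we have $v^1>v^0$ in every coordinate. On $E$ this follows from $\zeta>\xi$, and off $E$ it follows from $b>a$ once $\lambda_0$ is small. Fix such a $\lambda_0$, and then $\delta\in(0,1]$ so small that $v^1>v^0$ still holds. The unique minimisers at $v^0$ and $v^1$ have $x$-coordinates $s+\delta$ and $s-\delta$.

*Step 2: One small increase flips the decision.*

Call $v$ *regular* if $\Phi_v$ has a unique minimiser and none of its coordinates equals $s$. We claim that almost every $v$ is regular.

The function $v\mapsto\min\Phi_v$ is concave, and each minimiser $g$ supplies the supergradient $(-\mu_yg_y)_y$. The minimiser is therefore unique wherever this function is differentiable, which is almost everywhere.

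Next, suppose that distinct $v,v'$ differ only at $y$, and that each has a minimiser with $y$-coordinate $s$. The difference $\Phi_v-\Phi_{v'}$ depends only on that coordinate, so either vector minimises both objectives. This contradicts (4). The set of $v$ having a minimiser with $y$-coordinate $s$ is relatively closed and meets each line parallel to $e_y$ at most once. It is therefore null, which proves the claim.

Fix a closed box in $(0,1)^{\mathcal X}$ with $v^0,v^1$ in its interior. Choose $\beta>0$ such that all minimisers over this box satisfy $\beta\le\sigma(g)\le1-\beta$. Join $v^0$ to $v^1$ by finitely many steps, each of which raises one coordinate by less than $\beta\min(\alpha,1-\alpha)$.

Translate this path by a small generic vector, so that all its vertices are regular. The $x$-coordinate of the minimiser still starts above $s$ and ends below $s$. Thus some step $v'=v+\tau e_y$ has unique minimisers $g$ at $v$ and $g'$ at $v'$ with

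$$g_x>s>g'_x .$$

Adding $\Phi_v(g)\le\Phi_v(g')$ and $\Phi_{v'}(g')\le\Phi_{v'}(g)$ gives $g'_y\ge g_y$. In particular $y\ne x$, and at least one of $g'_y>s$ and $g_y<s$ holds.

*Step 3: Realising the increase by a second group.*

Suppose first that $g'_y>s$. Give $\mathcal B$ feature distribution $\mu$ and label rates $v$. Place all of $\mathcal A$ at $y$, with label rate

$$\rho=\sigma(g'_y)+\mu_y\tau/\omega,\qquad\text{where }\ \omega=\alpha/(1-\alpha).$$

Our step size ensures $\rho<1$. Take $\lambda=(1-\alpha)\lambda_0$ and divide both objectives by $1-\alpha$.

The aware objective is $\Phi_v(h)+\omega\,\ell(h_y+c,\rho)$. Its unique minimiser is $h=g$ with $c=\sigma^{-1}(\rho)-g_y>0$. The unaware objective is

$$\Phi_v(k)+\omega\,\ell(k_y,\rho)=\Phi_{v'}(k)+\omega\,\ell\big(k_y,\sigma(g'_y)\big),$$

whose unique minimiser is $k=g'$. Both models accept all of $\mathcal A$. The members of $\mathcal B$ at $x$ are accepted by $f$ and rejected by $u$.

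Suppose instead that $g_y<s$. Give $\mathcal A$ feature distribution $\mu$ and label rates $v'$. Place all of $\mathcal B$ at $y$, with label rate $\rho=\sigma(g_y)-\mu_y\tau/\omega>0$, where now $\omega=(1-\alpha)/\alpha$. Take $\lambda=\alpha\lambda_0$ and divide both objectives by $\alpha$.

The aware objective is $\Phi_{v'}(h+c)+\omega\,\ell(h_y,\rho)$. Its unique minimiser has $h+c=g'$ and $c=g'_y-\sigma^{-1}(\rho)>0$. The unaware objective equals $\Phi_v(k)+\omega\,\ell(k_y,\sigma(g_y))$, with unique minimiser $k=g$. Both models reject all of $\mathcal B$. The members of $\mathcal A$ at $x$ are rejected by $f$ and accepted by $u$.

In both cases,

$$0\le\mathsf{DI}_t(f)\le1-\mu_x\qquad\text{and}\qquad\mathsf{DI}_t(u)\ge\mu_x .$$

*Step 4: Utility and finite datasets.*

By (4) and $v'_x=v_x$, both $\mu_x|\sigma(g_x)-v_x|$ and $\mu_x|\sigma(g'_x)-v_x|$ are at most $1-\mu_x$. As $t$ lies between the two predictions, $\mu_x|t-v_x|\le1-\mu_x$. All other changed decisions have total mass at most $1-\mu_x$. Hence $|U_t(f)-U_t(u)|\le2\varepsilon/3$.

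Finally, both objectives are coercive, both fits are unique, and no individual's score equals $t$. All decisions are therefore unchanged under sufficiently small perturbations of the positive probabilities in $P$. For rational $\alpha$ we may take these probabilities rational. ∎

**Proof of Corollary 1 (The Safe Model Classes).** (i) By Theorem 1, $\mathcal H$ is safe exactly when it is closed under $\wedge$ and $\vee$. Classes given by difference constraints have this property.

Conversely, suppose $\mathcal H$ has it, and put $d(x,x')=\sup_{h\in\mathcal H}(h(x)-h(x'))$. Let $k$ satisfy the resulting constraints, and let $\varepsilon>0$. For each pair $x,x'$, shifting a near-maximiser gives $h^{x,x'}\in\mathcal H$ with

$$h^{x,x'}(x')=k(x'),\qquad h^{x,x'}(x)\ge k(x)-\varepsilon .$$

The function $\bigvee_xh^{x,x'}$ is at least $k-\varepsilon$ everywhere and equals $k$ at $x'$. So $\bigwedge_{x'}\bigvee_xh^{x,x'}\in\mathcal H$ lies between $k-\varepsilon$ and $k$. Closedness gives $k\in\mathcal H$.

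The function $d$ vanishes on the diagonal and satisfies the triangle inequality. If $\mathcal H=-\mathcal H$, it is also symmetric and nonnegative.

(ii) If $R$ is safe, then $\{R<\infty\}$ is closed under $\wedge$ and $\vee$, so (i) applies to it. Separation and scaling give $d(x,x')=\infty$ for $x\ne x'$.

(iii) A quadratic form is submodular exactly when its off-diagonal entries are nonpositive. Shift invariance says that the rows of $Q$ sum to zero. ∎

**Proof of Proposition 2 (Average over Thresholds).** The aware objective is jointly convex, its loss term is smooth, and $k$ minimises it at $c=0$. Its directional derivative from $(k,0)$ towards $(h,c)$ is therefore at least $c\,\mathbb E[G(u-Y)]$. Convexity gives $\Gamma\le c\,\mathbb E[G(Y-u)]$.

Optimality of the intercepts and of $c$ gives $\mathbb Ef=\mathbb Eu=\mathbb EY$ and $\mathbb E[Gf]=\mathbb E[GY]$. Hence

$$\mathbb E[G(Y-u)]=\mathbb E[G(f-u)]=\alpha(1-\alpha)\big(\mathbb E[f-u\mid\mathcal A]-\mathbb E[f-u\mid\mathcal B]\big).$$

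The last factor is the stated integral, because $\int_0^1\mathbb 1[f\ge t]\,dt=f$. ∎

### A.2 Results in Section 4

**Proof of Theorem 2 (FtU Is Nearly Safe at Most Sizes).** Let $\gamma$ be the numerator in the first bound. The proof of Lemma 1 did not use finiteness of $\mathcal X$, and its functions $h',k'$ lie in $\mathcal H_{j+1}$. Hence $m^2\le\gamma$ for both choices of $m$. By (1),

$$\mathsf{BF}(u,f)\le\frac{\sqrt\gamma}{\alpha}+\frac{\sqrt\gamma}{1-\alpha}=\frac{\sqrt\gamma}{\alpha(1-\alpha)}.$$

For optimal fits, the numerators telescope to at most $L^{\rm aw}_1+L^{\rm un}_1\le2\log2$. ∎

**Proof of Theorem 3 (A Universal Unaware Learner).**

*Step 1: A finite cover.* Attach independent uniform variables $T_i\in[0,1]$ to the first $n$ feature vectors. Choose one representative from $\mathcal F$ for each pattern $(\mathbb 1[T_i\le g(X_i)])_{i\le n}$. By Sauer's lemma there are at most $(n+1)^D$ representatives.

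We use the $\varepsilon$-net theorem [7]. For a set family with growth function $\Pi$ and $n\ge8/\varepsilon_0$, the probability that $n$ independent points miss some member of measure above $\varepsilon_0$ is at most $2\Pi(2n)2^{-\varepsilon_0n/2}$.

Apply this to symmetric differences of subgraphs. Their measures are $\mathbb E|g-g'|$, and $\Pi(2n)\le(2n+1)^{2D}$. With probability at least $1-\delta/2$, every $g\in\mathcal F$ is thus within $L^1$-distance

$$\varepsilon_0=O\big((D\log n+\log(2/\delta))/n\big)$$

of its representative.

*Step 2: The learner.* For a pair $j=(l,r)$ of functions in $\mathcal F$ and $p\in[0,1]$, define

$$\psi_j(x,p)=(p-r(x))_+-(l(x)-p)_+\ \in[-1,1].$$

Give each of the $N\le(n+1)^{2D}$ pairs of representatives the weight $w_j=1$. Process the remaining observations, renumbered $i=1,\dots,n$, as follows.

Let $p_i(x)$ be the smallest $p\in[0,1]$ with $\sum_jw_j\psi_j(x,p)=0$. It exists because the sum is continuous, nonpositive at $0$ and nonnegative at $1$. Then multiply each $w_j$ by $1+Z_{ij}$, where

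$$Z_{ij}=\tfrac14\,\psi_j\big(X_i,p_i(X_i)\big)\big(p_i(X_i)-Y_i\big).$$

Output $u=\frac1n\sum_ip_i$.

*Step 3: Concentration.* The choice of $p_i$ keeps the total weight equal to $N$. Hence $\prod_i(1+Z_{ij})\le N$ for every $j$. With expectations taken over a fresh observation, put

$$a_{ij}=\mathbb E\big[\psi_j(X,p_i(X))\,(p_i(X)-Y)\big],\qquad s_{ij}=\mathbb E\,\psi_j(X,p_i(X))^2 .$$

For $|z|\le\frac14$ we have $(1+z)^{-1}\le1-z+\frac43z^2$. Given the past, the expectation of $(1+Z_{ij})^{-1}$ is therefore at most $\exp(-(a_{ij}-s_{ij}/3)/4)$. It follows that

$$\prod_i\frac{\exp\big((a_{ij}-s_{ij}/3)/4\big)}{1+Z_{ij}}$$

has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, all pairs of representatives satisfy

$$\sum_i(a_{ij}-s_{ij}/3)\le4\log(2N^2/\delta).$$

Replacing any pair in $\mathcal F$ by its representatives changes $\psi_j(\cdot,p_i)$ by at most $2\varepsilon_0$ in $L^1$. It thus changes each summand by at most $10\varepsilon_0/3$. For a suitable $C$ we obtain

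$$\frac1n\sum_i(a_{ij}-s_{ij}/3)\le\eta/2\qquad\text{for all pairs }j\text{ in }\mathcal F.\tag{5}$$

This event does not involve any attribute.

*Step 4: The correction.* Fix $G$ and $f$. Let $j=(f_{\mathcal B},f_{\mathcal A})$ and $\Delta_i(x)=\psi_j(x,p_i(x))$. Then $p_i-\Delta_i$ is the point of $[f_{\mathcal B},f_{\mathcal A}]$ nearest to $p_i$. Consequently,

$$0\le f_{\mathcal B}+\Delta_i\le p_i\le f_{\mathcal A}+\Delta_i\le1\qquad\text{and}\qquad\Delta_i(p_i-f)\ge\Delta_i^2 .$$

Expanding the square gives

$$\mathsf{Br}(f+\Delta_i)-\mathsf{Br}(f)=2a_{ij}-2\,\mathbb E[\Delta_i(p_i-f)]+s_{ij}\le2(a_{ij}-s_{ij}/3)-\tfrac13\mathbb E\Delta_i^2 .$$

Put $\Delta=\frac1n\sum_i\Delta_i$. Averaging shows that $f+\Delta$ brackets $u$. Jensen's inequality and (5) give (2).

*Step 5: The consequences.* If $f_{\mathcal B}=f_{\mathcal A}=g$, bracketing forces $u=g+\Delta$. So (2) gives $\mathsf{Br}(u)\le\mathsf{Br}(g)+\eta$.

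In general, adding a function of $X$ can lower $\mathsf{Br}(f)$ by at most $b^2$. Hence (2) gives $\mathbb E\Delta^2\le3(b^2+\eta)$. Both $(u-f_{\mathcal A})_+$ and $(f_{\mathcal B}-u)_+$ are at most $|\Delta|$. By (1) and Cauchy–Schwarz,

$$\mathsf{BF}(u,f)\le\mathbb E\Big[|\Delta|\Big(\frac G\alpha+\frac{1-G}{1-\alpha}\Big)\Big]\le\sqrt{\frac{\mathbb E\Delta^2}{\alpha(1-\alpha)}} .\qquad∎$$

**Proof of Proposition 3 (Lower Bounds).** (i) We use Assouad's method. Put $\beta=\frac18\sqrt{D/n}$, and let $X=(j,s)$ be uniform on $\{1,\dots,D/2\}\times\{\pm1\}$. For a uniformly random sign vector $\theta$, set

$$P(Y=1\mid j,s)=\tfrac12+s\theta_j\beta,\qquad G=\mathbb 1[s=-\theta_j].$$

With one-hot features, some aware logistic model $f$ is correct. For $|t-\frac12|<\beta$ it has $\mathsf{DI}_t(f)=-1$. So $\mathsf{DI}_t(u)-\mathsf{DI}_t(f)$ is the average over $j$ of

$$\mathbb 1[u(j,-\theta_j)\ge t]+\mathbb 1[u(j,\theta_j)<t].$$

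For fixed $u$, the values of this expression at $\theta_j=\pm1$ sum to $2$.

Flipping $\theta_j$ changes the law of the sample by Kullback–Leibler divergence at most $n\cdot\frac2D\cdot16\beta^2=\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Each displayed expression therefore has expectation at least $\frac12$. Integrating over $t$ gives $\mathbb E\,\mathsf{BF}\ge\beta$ on average over $\theta$, and hence for some $\theta$.

(ii) The reduction follows the link between one-sided learning of conjunctions and learning DNF in [13]. Let $Y$ be computed by a DNF with $m$ terms on $q$ variables, under any input distribution, and take $G=Y$.

For a term $T$, let $N_T(x)\le q$ count its violated literals. This is an affine function of $x$. Consider the logistic model

$$f=\sigma\big(K(\tfrac12-N_T)+KqG\big).$$

As $K\to\infty$, we have $\mathsf{Br}(f)\to0$ and $f_{\mathcal B}\to\mathbb 1_T$. Since (2) holds for all $K$ at once and $(f_{\mathcal B}-u)_+\le|\Delta|$, we get $\mathbb E(\mathbb 1_T-u)_+^2\le3\eta$. Summing over the terms gives

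$$P(Y=1,\ u<0.9)\le300\,m\eta .$$

Comparison with the constant score $\frac12$ gives $\mathsf{Br}(u)\le\frac14+\eta$, so

$$P(Y=0,\ u\ge0.9)\le(\tfrac14+\eta)/0.81 .$$

Polynomially many samples make $\eta\le1/(20000m)$, and then $\mathbb 1[u\ge0.9]$ has error at most $1/3$. This is a distribution-free weak learner. By Schapire's theorem [18], polynomial-time weak learnability implies polynomial-time PAC learnability. ∎
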